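# Exponential Cost of Reading Only Positions in Mechanical Reservoir Computing

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how many masses a nonlinear spring–mass–damper chain needs to serve as a reservoir of prescribed accuracy. Sugiura, Ariizumi, Asai, and Azuma illustrated their theory of reservoirs without fading memory by a chain of bistable oscillators whose positions are read out. They proved no approximation property for this chain. We find the order of the worst-case error of an $N$-mass chain for Lipschitz targets. If the operating time is bounded, the order is $1/N$, which no continuous reservoir of the same size can improve. If the operating time is unbounded, the order is $1/\sqrt N$ when positions and velocities are read, but $1/\log N$ when only positions are read. Thus, omitting the velocities raises the required number of masses from quadratic to exponential in the inverse error. The lower bounds and the bounded-time result hold with the constants of the original example. The unbounded-time upper bounds assume that the motion decays along the chain. We verify this assumption for weakly coupled bistable chains, which we show to lack fading memory.**

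***Index Terms*—Approximation rate, fading memory, nonlinear dynamical system, reservoir computing, unique continuation.**

## I. Introduction

Reservoir computing (RC) approximates an input–output system by driving a fixed dynamical system, the reservoir, and training a static readout [1], [2]. The reservoir need not be adjustable, so it can be a physical device [3]. Networks of masses and springs are a standard example [4], [5].

Existing guarantees for such devices rely on linearity or on the freedom to design the dynamics. Hauser et al. [4] used banks of linear oscillators. Lanthaler et al. [6] proved the universality of oscillator networks whose weights are chosen for the target. Ehlers et al. [7] obtained error bounds for one fixed quantum device in its linear limit. Gonon et al. [8] obtained error bounds for random echo state networks.

Sugiura et al. [9] treated a fixed nonlinear reservoir that starts at time 0 and runs forever. They showed that the neighborhood separation property (NSP) implies universality, even if the reservoir has no fading memory. Their example is a chain of 40 bistable oscillators that is forced at one end and whose output is the vector of positions.

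Two problems remain for this example. The first is that the NSP is an all-or-nothing condition, which a finite chain does not satisfy. Hence, the theory does not say how accurate the chain can be, or whether adding masses helps. The second is that the output is only half of the state. A count of dimensions suggests that discarding the velocities costs a factor of two in the number of masses.

This paper shows that the cost is a constant factor on a bounded time interval, but exponential on the infinite interval considered in [9]. The worst-case error of a chain of $N$ masses has the following orders:

| Operating time | Positions | Positions and velocities |
|---|---|---|
| Bounded | $1/N$ | $1/N$ |
| Unbounded | $1/\log N$ | $1/\sqrt N$ |

More precisely, we prove the following for the full nonlinear dynamics:

(i) the first row, and the lower bounds in the second row, hold for every coupling strength;

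(ii) the upper bounds in the second row hold whenever the motion decays exponentially along the chain, which does not require fading memory.

To our knowledge, matching upper and lower bounds were not previously known for an untrained nonlinear mechanical reservoir.

The linear chain indicates where the second row comes from. Consider the difference of two motions, with the damping factored out. If their final states agree, the difference can be continued by zero, and its Laplace transform is holomorphic in a half-plane. If only their final positions agree, it can be continued by reflection, and the transform is holomorphic in a strip. In both cases, the transform of the input difference has about $2N$ zeros in a bounded set. These zeros suppress frequencies up to about $\sqrt N$ in a half-plane, but only up to about $\log N$ in a strip. Most of our work is to show that the nonlinearity changes neither threshold.

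Section II defines the model and the error. Section III treats bounded operating time. Section IV treats unbounded operating time and returns to the example of [9]. Section V concludes the paper.

*Notation:* The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the fixed data of the problem, but not on $N$, a site index, or an input. All estimates are for sufficiently large $N$. We write $f\asymp f'$ if $cf\le f'\le Cf$. The $L^2$ norm of a function on its domain is $\|\cdot\|$, and the norm of $L^2(0,\tau)$ is $\|\cdot\|_\tau$. The standard basis of $\mathbb R^N$ is $e_1,\dots,e_N$.

## II. RC with a Chain of Oscillators

### A. Reservoir Computing Model

For $x\in\mathbb R^N$, let $(\Delta x)_n$ be the sum of $x_m-x_n$ over those $m\in\{1,\dots,N\}$ with $|m-n|=1$. The reservoir is

$$\ddot x_n+2\beta_n\dot x_n+g(x_n)=k(\Delta x)_n+\mathbf 1_{n=1}u,\qquad x(0)=\dot x(0)=0. \tag{1}$$

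Here $k>0$, $\beta_n=\beta>0$ for $n<N$, and $\beta_N=\bar\beta>0$. As in [9], the last mass may have its own friction. The following is assumed throughout.

**Assumption 1.** *The function $g$ is $C^2$, $g(0)=0$, and $\kappa=g'(0)>0$. The potential $W(x)=\int_0^xg$ is bounded below.*

Then $W(x)\ge-Cx^2$. Adding $(C+1)\sum x_n^2$ to the mechanical energy gives a function $H\ge\frac12\sum(x_n^2+\dot x_n^2)$ with $\dot H\le C(1+H)$ for bounded inputs. Hence, on every bounded time interval, solutions exist and are bounded independently of $N$.

Fix $a,K,\tau>0$. The inputs are

$$U=\{u:[0,\infty)\to[-a,a]\mid u\text{ is }K\text{-Lipschitz},\ u(0)=0\}. \tag{2}$$

We extend $u$ and $x$ by zero to negative times. The condition $u(0)=0$, which is not imposed in [9], avoids a jump at start-up. Let $u_t(s)=u(t-s)$. A target is an operator $F^*u(t)=f(u_t)$, where $f:L^2(0,\tau)\to\mathbb R$ is 1-Lipschitz.

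We compare two reservoir outputs. In *case P*, the output is the position $\psi=x$. In *case S*, it is the state $\psi=(x,\dot x)$.

**Definition 1.** *For an operating time $T\in(0,\infty]$, the error of the reservoir is*

$$E_N(T)=\sup_f\ \inf_p\ \sup_{u\in U,\ 0\le t\le T}|f(u_t)-p(\psi(t))|, \tag{3}$$

*where $f$ ranges over the targets and $p$ over polynomials. We write $E_N^{\rm P}$ and $E_N^{\rm S}$ for the two cases.*

Clearly $E_N^{\rm S}\le E_N^{\rm P}$. The next assumption is used only for upper bounds with $T=\infty$.

**Assumption 2.** *There are $C,\delta>0$ such that $|x_n(t)|\le Ce^{-\delta n}$ for all $N$, $n\le N$, $u\in U$, and $t\ge0$.*

By (1), the velocities are then bounded as well. Assumption 2 does not require two trajectories to approach each other. In particular, masses near the input may switch between wells and stay there.

### B. Previous Work

The NSP requires any two distinct points of a compactified input space to have neighborhoods whose images under finitely many reservoir outputs have disjoint closures. Theorem 5 of [9] states that a bounded causal reservoir with the NSP is universal with polynomial readouts. Later work showed that the NSP is also necessary, and that universal reservoirs with finitely many outputs exist but must be discontinuous [10], [11]. Roig et al. [12] gave a discrete-time version and studied separation at finite resolution numerically. The quantity (3) measures how far a finite chain is from universality.

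Our upper bounds are quantitative forms of unique continuation. Logarithmic convexity, Carleman estimates, and pairing with generalized eigenvectors were used for two-time uniqueness on lattices in [13]–[15]. The strategy of first proving faster-than-exponential decay and then excluding it follows Froese and Herbst [16]. In our problem, the lattice is finite, there is an unknown boundary source, and for $T=\infty$ only one time is available.

### C. Histories

We measure time backward from the moment of reading and denote derivatives in this variable $s$ by primes. A *history* is a pair $s\mapsto(u(t-s),x(t-s))$ on $[0,\infty)$, with $u\in U$ and $t\le T$, or a limit of such pairs. Limits are locally uniform in $u$, $x$, and $x'$. We again write $(u,x)$ for a history. It satisfies

$$x_n''-2\beta_nx_n'+g(x_n)=k(\Delta x)_n+\mathbf 1_{n=1}u. \tag{4}$$

Two histories are *indistinguishable* if they have the same $x(0)$ and, in case S, the same $x'(0)$.

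**Proposition 1.** (i) *If $(u,t)$ and $(\tilde u,\tilde t)$ with $t,\tilde t\le T$ give the same output, then $E_N(T)\ge\frac12\|u_t-\tilde u_{\tilde t}\|_\tau$.*

(ii) *Suppose that $T<\infty$ or Assumption 2 holds. If all indistinguishable histories satisfy $\|u-\tilde u\|_\tau\le d$, then $E_N(T)\le d/2$.*

*Proof of Proposition 1.* For (i), take $f=\|\cdot-\tilde u_{\tilde t}\|_\tau$. For (ii), fix $f$ and $\varepsilon>0$. The histories form a compact set by the Arzelà–Ascoli theorem. Hence, each output value has a neighborhood over which $f$ is within $d/2+\varepsilon$ of a constant. A partition of unity gives a continuous readout with this error, and the Weierstrass theorem approximates it by a polynomial. □

In the rest of this subsection, suppose that $T<\infty$ or Assumption 2 holds. For indistinguishable histories, define

$$v=e^{-\beta s}(u-\tilde u),\qquad y=e^{-\beta s}(x-\tilde x),\qquad J=k\Delta+\beta^2-\kappa .$$

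The spectrum of $J$ lies in $I=[\beta^2-\kappa-4k,\ \beta^2-\kappa]$. From (4),

$$y_n''=(Jy)_n-q_ny_n+\mathbf 1_{n=1}v\qquad(n<N), \tag{5}$$

where $q_n=\int_0^1g'(\tilde x_n+\theta(x_n-\tilde x_n))\,d\theta-\kappa$. For $n=N$, the right-hand side has the additional term $2(\bar\beta-\beta)(y_N'+\beta y_N)$.

We have $y(0)=0$, and in case S also $y'(0)=0$. The functions $v,v',y_n,y_n',y_n''$ are bounded by $Ce^{-\beta s}$, and $|q_n|\le C$. Under Assumption 2,

$$|y_n(s)|\le Ce^{-\delta n-\beta s},\qquad |q_n(s)|\le Ce^{-\delta n}. \tag{6}$$

By Proposition 1, a uniform upper bound for $\|v\|$ gives an upper bound of the same order for $E_N(T)$. We use the following two lemmas.

**Lemma 1.** *If $y(s_0)=y'(s_0)=0$, then $|y_n(s)|\le\lambda^{-2n}e^{C\lambda|s-s_0|}$ for every $\lambda\ge1$.*

*Proof of Lemma 1.* The function $Z=\max_n\lambda^{2n}(|y_n|+|y_n'|/\lambda)$ satisfies $Z(s)\le C\lambda\,|\int_{s_0}^s(1+Z)|$. Apply Gronwall's inequality. □

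**Lemma 2.** *There is $c_1>0$ with the following property. If $2\le L\le\min\{c_1R,N-2\}$ and $\|y_n\|\le R^{-n-1}$ for $n=L,L+1$, then $\|v\|\le CR^{-1/2}$.*

*Proof of Lemma 2.* Put $y_0=v/k$ and $m_n=\|y_n\|$. Equation (5) reads $y_n''=k(y_{n-1}+y_{n+1})+b_ny_n$ with $|b_n|\le C$. For $1\le n<L$, the condition $y(0)=0$ gives $\langle y_n'',y_{n+1}\rangle=\langle y_n,y_{n+1}''\rangle$. Hence,

$$m_n^2\le m_{n-1}m_{n+1}+m_{n+1}^2+m_nm_{n+2}+Cm_nm_{n+1}. \tag{7}$$

With this $C$, let $\nu_j=R/2+(C+3)j$ and $\pi_n=\nu_1\cdots\nu_n$, where $\pi_0=1$. If $c_1$ is small, then $R$ is large and $\nu_j\le R$ for $j\le L+1$.

We may assume $m_0>0$. Let $n\in\{0,\dots,L+1\}$ maximize $\pi_nm_n$. If $1\le n<L$, then (7) gives $1\le(\nu_n+C+2)/\nu_{n+1}$, which is false. If $n\ge L$, then $m_0\le1/R$, and we are done.

If $n=0$, then $m_1,m_2\le2m_0/R$. Thus $\|y_1''-v\|\le\|v\|/2$ and $\|y_1'\|^2\le m_1\|y_1''\|\le Cm_0^2/R$. Applying $|\phi(0)|^2\le2\|\phi\|\|\phi'\|$ to $v$ and $y_1'$, we obtain

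$$\tfrac12\|v\|^2\le\langle v,y_1''\rangle=-v(0)y_1'(0)-\langle v',y_1'\rangle\le Cm_0^{3/2}R^{-1/4}+Cm_0R^{-1/2}.$$

This implies $m_0\le CR^{-1/2}$. □

## III. Bounded Operating Time

**Theorem 1.** *For $T<\infty$,*

$$E_N^{\rm P}(T)\asymp E_N^{\rm S}(T)\asymp 1/N. \tag{8}$$

*The lower bound holds for every reservoir with at most $2N$ outputs that, at each fixed time, are continuous in the input with respect to the uniform norm.*

*Proof of Theorem 1.* The lower bound follows the Borsuk–Ulam argument of [17]. Let $m=2N$ and $\tau_0=\min\{\tau,T\}$. Divide $[0,\tau_0]$ into $2m$ equal intervals, and let $\phi_i$ be the tent function of slope $\min\{K,a/\tau_0\}$ on the $i$th interval. For a real polynomial $q$ of degree at most $m$ whose coefficient vector has unit length, set

$$u^q=\sum_{i=1}^{2m}\operatorname{sat}(Dq(i))\,\phi_i\in U,$$

where sat is clipping to $[-1,1]$. At most $m$ of the numbers $q(i)$ vanish. By compactness, we can choose $D$ so that at least $m$ coefficients equal $\pm1$ for every $q$. Then $\|u^q\|\ge c/N$. By the Borsuk–Ulam theorem, some $u^q$ and $u^{-q}=-u^q$ give the same output at time $\tau_0$. Proposition 1(i) proves the lower bound.

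For the upper bound, it suffices to treat case P. Extend $y$ and $v$ to $\mathbb R$ as odd functions and $q_n$ as an even function. Then $y_n\in H^2(\mathbb R)$ is supported in $[-T,T]$, and (5) holds on $\mathbb R$.

For $\mu,R\ge1$, let $\omega=e^{\mu s^2/2}$ and $\mathcal A=d/ds-\mu s$. Put $Y_n=R^n\omega y_n$ for $1\le n<N$, and $Y_n=0$ for all other $n\in\mathbb Z$. Define $(\mathcal BY)_n=\mathcal A^2Y_n-kRY_{n-1}$. The shift on $\mathbb Z$ is unitary and commutes with $\mathcal A$, and $\mathcal A^*\mathcal A-\mathcal A\mathcal A^*=2\mu$. Therefore, in $L^2(\mathbb Z\times\mathbb R)$,

$$\|\mathcal BY\|^2-\|\mathcal B^*Y\|^2=\|\mathcal A^2Y\|^2-\|\mathcal A^{*2}Y\|^2\ge8\mu^2\|Y\|^2. \tag{9}$$

Because $\mathcal A^2(\omega y_n)=\omega y_n''$, equations (5) and (9) give

$$\mu\|Y\|\le C\|Y\|+R\|\omega v\|+kR^N(\|\omega y_{N-1}\|+\|\omega y_N\|),$$

where $C$ is independent of $\mu$ and $R$. Fix $\mu=C+1$. By Lemma 1 with $s_0=T$ and $\lambda=N$, the last term is at most $(CR/N^2)^N$. It is at most 1 for $R=cN^2$ with $c$ small.

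Thus $\|y_n\|\le CR^{1-n}$ for $n<N$. Lemma 2, with $R/2$ in place of $R$ and $L=\lceil C\log N\rceil$, gives $\|v\|\le C/N$. □

## IV. Unbounded Operating Time

### A. Lower Bounds

**Theorem 2.** *The following hold:*

$$E_N^{\rm P}(\infty)\ge\frac c{\log N},\qquad E_N^{\rm S}(\infty)\ge\frac c{\sqrt N}. \tag{10}$$

*These bounds already hold for the single target $f=\|\cdot\|_\tau$, and for arbitrary readout functions.*

We construct an input whose recent part is a wave packet and whose earlier part is arranged so that the final output is exactly zero. The construction uses Fourier multipliers that preserve the condition at $s=0$.

In case P, let $\mathcal D=\{z:|\operatorname{Re}z|\le\beta\}$, and let $\mathcal X$ consist of the real $\phi\in L^2(\mathbb R)$ for which $e^{-\beta s}\phi(s)$ is odd. In case S, let $\mathcal D=\{z:\operatorname{Re}z\ge-\beta\}$, and let $\mathcal X$ consist of the real $\phi\in L^2(\mathbb R)$ that vanish for $s<0$. A $C^1$ function in $\mathcal X$ vanishes at 0, and in case S so does its derivative. Every real $\phi\in L^2(0,\infty)$ has a unique extension $\phi^\sharp\in\mathcal X$, and $\|\phi^\sharp\|\le2\|\phi\|$.

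We call a function $m$ *admissible* if it is bounded and holomorphic on $\mathcal D$, real on the real axis, and, in case P, even. Let $m[\phi]$ be the result of multiplying the Fourier transform $\mathcal F\phi(\xi)$ by $m(-\beta+i\xi)$. By the Paley–Wiener theorem, the Laplace transform of $e^{-\beta s}\phi$ identifies $\mathcal X$ with the functions in the Hardy space $H^2(\mathcal D)$ that are real on the real axis and, in case P, odd. Hence, $m[\mathcal X]\subset\mathcal X$.

Define

$$\mathcal L(z)=\begin{cases}z^2-J&\text{(case P)},\\ z^2-J-2(\bar\beta-\beta)(z+\beta)e_Ne_N^{\top}&\text{(case S)},\end{cases}$$

and $G=\mathcal L^{-1}$. On the line $z=-\beta+i\xi$, we have $\mathcal L=-\xi^2-2i\xi B+\kappa-k\Delta$, where $B=\beta$ in case P and $B=\operatorname{diag}(\beta_n)$ in case S.

A force on mass $j$ can also be balanced from the input end, as in flatness-based control [18]. Define polynomials $S_{nj}(z)$, $0\le n\le N$, by

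$$S_{nj}=0\ \ (n\ge j),\qquad \mathcal L\,(S_{1j},\dots,S_{Nj})^\top=e_j+S_{0j}e_1 .$$

Rows $j,j-1,\dots,1$ determine them successively. The last diagonal entry of $\mathcal L$ is never used, so $S_{nj}$ is even and has degree $2(j-n-1)$ for $n<j$.

Put $X=1+\xi^2$. There is $C_0\ge1$ such that, on the line,

$$\|G\|_{\rm op}\le\frac{C_0}X,\qquad|G_{nj}|\le\Big(\frac{C_0}X\Big)^{|n-j|+1},\qquad|S_{nj}|\le\frac{(C_0X)^{j-n}}X. \tag{11}$$

The first bound holds because the real part of $\mathcal L$ is uniformly definite for small and for large $|\xi|$, and the imaginary part is uniformly definite in between. The second follows from the first for bounded $X$, and from a Neumann series in the off-diagonal part for large $X$. The third follows from the recursion.

Set $G_{0j}=0$ and $H^m_{nj}=mG_{nj}+(1-m)S_{nj}$. Then

$$\mathcal L\,(H^m_{1j},\dots,H^m_{Nj})^\top=e_j+H^m_{0j}e_1. \tag{12}$$

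Write $\ell=\log N$. The following proposition supplies suitable functions $m$.

**Proposition 2.** *Fix $\varepsilon>0$. For large $N$, there exist a frequency $\Omega$, a phase $\vartheta$, numbers $1=\alpha_0\ge\dots\ge\alpha_N>0$ with $\alpha_i\alpha_j\le\alpha_{i+j}$, and functions $\Phi,\Phi_1,\dots,\Phi_N$ with the following properties. We have $\Omega\asymp\ell$ in case P and $\Omega\asymp\sqrt N$ in case S. The functions $\Phi$, $\Phi G_{n1}$, and $H^{\Phi_j}_{nj}$ are admissible. On the line $z=-\beta+i\xi$:*

(i) $|\Phi|(C_0/X)^n\le\alpha_n$ *for* $0\le n\le N$;

(ii) $\alpha_j|\Phi_j|\le2^{-j}|\Phi|$ *and* $\alpha_j^2|1-\Phi_j|(C_0X)^{j-n}\le2^{-j}\alpha_n$ *for* $0\le n<j\le N$;

(iii) $|\Phi-e^{i\vartheta}|\le\varepsilon(1+|\xi-\Omega|)$;

(iv) *in case P, there is $\Psi$ such that $H^\Psi_{nN}$ is admissible and $\alpha_N|H^\Psi_{nN}|\le C\alpha_n/(X+\ell^2)$ for $0\le n\le N$.*

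The proof is given in Appendix A.

*Proof of Theorem 2.* Fix a real $\chi\in C_c^\infty(0,\tau)$ with $\|\chi\|=1$, and let $\varphi=\chi^\sharp\cos\Omega s\in\mathcal X$. We regard the input as the component $x_0=u$. Define

$$x_0^{\rm lin}=\Phi[\varphi],\qquad x_n^{\rm lin}=(\Phi G_{n1})[\varphi]\quad(n\ge1).$$

By (iii), $x_0^{\rm lin}$ is within $C\varepsilon$ of $\chi^\sharp\cos(\Omega s+\vartheta)$ in $L^2$, where $C$ depends only on $\chi^\sharp$. Fix $\varepsilon$ so small that $\|x_0^{\rm lin}\|_\tau\ge1/2$ for large $N$.

Let $|\phi|_\Omega$ be the sum of the $L^1$ and $L^2$ norms of $(1+|\xi|/\Omega)\mathcal F\phi$. It controls the $L^2$ and uniform norms of $\phi$ and $\phi'/\Omega$. We work in the Banach space of $x\in\mathcal X^{N+1}$ for which

$$|x|_*=\max_{0\le n\le N}|x_n|_\Omega/\alpha_n$$

is finite. By (11) and (i), $|x^{\rm lin}|_*\le C$.

On $s>0$, define $r_j=\kappa x_j-g(x_j)$ for $j\ge1$, and $d=2(\bar\beta-\beta)x_N'$. For $\eta=c/\Omega$, consider

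$$x_n=\eta x_n^{\rm lin}+\sum_{j=1}^NH^{\Phi_j}_{nj}[r_j^\sharp]+H^\Psi_{nN}[d^\sharp]\qquad(0\le n\le N), \tag{13}$$

where the last term is omitted in case S. By (12), any solution of (13) satisfies (4) on $s>0$.

We show that the right-hand side is a contraction. Since $\alpha_j\alpha_{|n-j|}\le\alpha_n$, the bounds (11), (i), and (ii) give

$$\alpha_j^2|H^{\Phi_j}_{nj}|\le C2^{-j}\alpha_n/X .$$

A multiplier bounded by $1/X$ has norm at most $C$ from $L^2$ to $|\cdot|_\Omega$. On a ball $|x|_*\le C\eta$, we have $\|r_j-\tilde r_j\|\le C\eta\alpha_j^2|x-\tilde x|_*$. Hence, the sum in (13) has Lipschitz constant $O(\eta)$ on that ball.

In case P, a multiplier bounded by $1/(X+\ell^2)$ has norm at most $C\ell^{-3/2}$ from $L^2$ to $|\cdot|_\Omega$. Also, $\|d\|\le C\ell\alpha_N|x|_*$. By (iv), the last term of (13) is a linear map of norm $O(\ell^{-1/2})$.

Both terms vanish at $x=0$. Therefore, (13) has a solution with $|x-\eta x^{\rm lin}|_*=o(\eta)$ as $N\to\infty$. Its input satisfies

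$$|u|\le C\eta\le a,\qquad|u'|\le C\eta\Omega\le K,\qquad\|u\|_\tau\ge\eta/4,$$

provided that $c$ is small. Its output at $s=0$ is zero because each $x_n$ is a $C^1$ function in $\mathcal X$.

It remains to start this motion from rest. By the Riemann–Lebesgue lemma, $(x,x',u)\to0$ as $s\to\infty$. Regard (1) as a system with state $(x,\dot x,u)$ and control $\dot u$. Its linearization at the origin is controllable, because $x_N$ has relative degree $2N+1$, the dimension of the state. By the linear test [19, Theorem 3.8], every state sufficiently close to the origin can be reached from the origin in a prescribed short time with a control of prescribed small size.

We steer to the state that our motion has at some large $s>\tau$, and then follow the motion down to $s=0$. This gives $u\in U$ and $t$ with $\psi(t)=0$ and $\|u_t\|_\tau\ge c/\Omega$. The zero input has the same output, so any readout errs by at least $c/(2\Omega)$ on one of the two inputs. □

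### B. Upper Bounds

The main theorem states that Theorem 2 is sharp.

**Theorem 3.** *Under Assumption 2,*

$$E_N^{\rm P}(\infty)\asymp\frac1{\log N},\qquad E_N^{\rm S}(\infty)\asymp\frac1{\sqrt N}. \tag{14}$$

Thus, error $\varepsilon$ requires $\exp(\Theta(1/\varepsilon))$ masses in case P and $\Theta(\varepsilon^{-2})$ masses in case S.

Define polynomials $P_n(h)$ by $P_0=P_1=1$ and

$$k(P_{n+1}-2P_n+P_{n-1})+(\beta^2-\kappa)P_n=hP_n\qquad(n\ge1).$$

For $L<N$, summation by parts in (5) gives

$$\Big(\frac{d^2}{ds^2}-h\Big)\sum_{n=1}^LP_ny_n=v-\sum_{n=1}^LP_nq_ny_n-k(P_{L+1}y_L-P_Ly_{L+1}). \tag{15}$$

This identity improves the decay rate in (6) to any desired rate on an initial part of the chain.

**Proposition 3.** *Under Assumption 2, there is $C_*$ such that any two indistinguishable histories and any $R\ge1$ satisfy*

$$\|y_n\|\le e^{C_*\sqrt R}R^{-n}\qquad(1\le n\le Ne^{-C_*\sqrt R}). \tag{16}$$

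The proof is given in Appendix B.

*Proof of Theorem 3.* By Theorem 2 and Proposition 1, it suffices to bound $\|v\|$.

First, consider case P. Take $\sqrt R=(\log N)/(2C_*)$, so that (16) holds for $n\le\sqrt N$. Let $L=\lceil C\sqrt R\rceil$ with $C$ large. Then $\|y_n\|\le(R/2)^{-n-1}$ for $n=L,L+1$, and $L\le c_1R/2$ for large $N$. Lemma 2 gives $\|v\|\le C/\log N$.

Next, consider case S. For $L<N$ to be chosen below, write

$$\sum_{n=1}^LP_n(h)y_n=\sum_{j=1}^Lh^{j-1}w_j,\qquad w_0=v,\qquad w_{L+1}=0.$$

Then $w_j(0)=w_j'(0)=0$ for $j\ge1$. Comparing coefficients in (15), we obtain

$$w_j''=w_{j-1}+f_j\qquad(1\le j\le L+1), \tag{17}$$

where $f_j$ is the coefficient of $h^{j-1}$ in the last two terms of (15).

The monic polynomials $Q_n=k^{n-1}P_n$ satisfy a three-term recurrence with bounded coefficients. Hence, for $\rho\ge1$ and $\bar\rho=\rho+C$, induction gives two bounds:

- The coefficient of $h^{j-1}$ in $Q_n$ has modulus at most $\rho^{1-j}\bar\rho^{\,n-1}$, because $|Q_n|\le\bar\rho^{\,n-1}$ on $|h|=\rho$.
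- The coefficient of $Q_n$ in $h^{i-1}$ has modulus at most $\rho^{1-n}\bar\rho^{\,i-1}$, because multiplication by $h$ increases the norm $\sum|c_n|\rho^{n-1}$ of $\sum c_nQ_n$ by a factor of at most $\bar\rho$.

Fix $\rho$ so that $\bar\rho/\rho\le e^{\delta/4}$. Both changes of basis are triangular, so (6) yields

$$|f_j|\le Ce^{-\delta j/2}\sum_{i=j}^L\bar\rho^{\,i-j}|w_i|+C^L(|y_L|+|y_{L+1}|). \tag{18}$$

We also have the crude bound $|f_j|\le C^Le^{-\beta s}$.

Put $\sigma=1+s$. For $\nu>0$, define

$$\nu_j=\nu(2-e^{-\delta j/2}),\quad\pi_j=\nu_1\cdots\nu_j,\quad m_j=\|\sigma^{-j}w_j\|,\quad\Theta=\max_{0\le j\le L}\pi_jm_j .$$

**Lemma 3.** *There is $C_1$ such that, for each $\varepsilon\in(0,1/(2\bar\rho))$, we can choose $L\asymp N$ and $\nu\asymp N$ with*

$$\pi_{j-1}\|\sigma^{1-j}f_j\|\le C_1\varepsilon e^{-\delta j/2}\Theta+e^{-\delta L}\qquad(1\le j\le L+1). \tag{19}$$

*Proof of Lemma 3.* Let $\nu=DL$. On $\sigma>\varepsilon\nu$, we have $\pi_{j-1}\sigma^{1-j}\le(2/\varepsilon)^L$. By the crude bound, this region contributes at most $(C/\varepsilon)^Le^{-\beta\varepsilon DL}$. Fix $D$ so that this is at most $e^{-2\delta L}$.

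On $\sigma\le\varepsilon\nu$, we have $\pi_{j-1}\sigma^{1-j}\le\varepsilon^{i-j+1}\pi_i\sigma^{-i}$ for $i\ge j$. Hence, the sum in (18) contributes at most $C_1\varepsilon e^{-\delta j/2}\Theta$. The last term of (18) contributes at most the $L^2$ norm of

$$(CDL/\sigma)^L(|y_L|+|y_{L+1}|). \tag{20}$$

Let $0<\eta<1$. For $0<s\le\eta L$, Lemma 1 with $s_0=0$ and $\lambda=L/s$ gives $|y_L|+|y_{L+1}|\le C^L(s/L)^{2L}$. Thus (20) is at most $(CD\eta)^L$ there. Fix $\eta$ so that its norm on this interval is at most $e^{-2\delta L}$.

For $s>\eta L$, we use (16) with a constant $R$ and $L=\lfloor\frac12Ne^{-C_*\sqrt R}\rfloor$. The norm of (20) on this region is at most $2e^{C_*\sqrt R}(CD/(\eta R))^L$. Fix $R$ so that this is at most $e^{-2\delta L}$ for large $N$. Adding the contributions proves (19). □

We may assume $m_0\ge1/L$, since otherwise $\|v\|\le C/N$. The last term of (19) can then be absorbed:

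$$\pi_{j-1}\|\sigma^{1-j}f_j\|\le\varepsilon_j\Theta,\qquad\varepsilon_j=2C_1\varepsilon e^{-\delta j/2}. \tag{21}$$

Because $1-\nu_j/\nu_{j+1}\ge ce^{-\delta j/2}$, we can fix $\varepsilon$ so that $\nu_j/\nu_{j+1}+2\varepsilon_j<1$ for all $j\ge1$.

The two conditions $w_j(0)=w_j'(0)=0$ imply

$$\|\sigma^{j+1}(\sigma^{-2j}w_j)''\|=\|\sigma^{1-j}w_j''\|. \tag{22}$$

To see this, write $w_j=\sigma^{j+1/2}\phi(\log\sigma)$ and extend $\phi$ by zero, so that $\phi\in H^2(\mathbb R)$. The two sides of (22) are the norms of $(\partial-j-\frac12)(\partial-j+\frac12)\phi$ and $(\partial+j+\frac12)(\partial+j-\frac12)\phi$. They are equal by Plancherel's theorem.

For $1\le j\le L$, equation (17), integration by parts, and (22) give

$$m_j^2=\int_0^\infty\sigma^{-2j}w_j(w_{j+1}''-f_{j+1})\le m_{j+1}\big(m_{j-1}+\|\sigma^{1-j}f_j\|\big)+m_j\|\sigma^{-j}f_{j+1}\|.$$

If $\pi_jm_j=\Theta$, then (21) implies $1\le\nu_j/\nu_{j+1}+2\varepsilon_j$, which is false. Hence, $\Theta=m_0$. In particular, $m_1\le m_0/\nu$ and $\|w_1''-v\|\le m_0/2$.

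Integration by parts and Hardy's inequality give

$$\|\sigma^{-1/2}w_1'\|^2\le m_1\|w_1''-w_1'/\sigma\|\le3m_1\|w_1''\|\le Cm_0^2/\nu .$$

Therefore,

$$\tfrac12m_0^2\le\langle v,w_1''\rangle=-\langle v',w_1'\rangle\le\|\sigma^{1/2}v'\|\,\|\sigma^{-1/2}w_1'\|\le Cm_0\nu^{-1/2}.$$

Thus $\|v\|\le C/\sqrt N$, which completes the proof of Theorem 3. □

### C. Example

The following proposition gives chains to which Theorem 3 applies. Fading memory, as defined in [9, Definition 7], implies that the outputs for two eventually equal inputs approach each other. Only this consequence is needed here.

**Proposition 4.** *Assumption 2 holds in each of the following cases:*

(i) *$g(x)-\kappa_\infty x$ is bounded for some $\kappa_\infty>0$, and $k$ is sufficiently small;*

(ii) *$g$ is nondecreasing, $xg(x)\ge cx^2$, and $k$ is arbitrary.*

*In case* (i)*, suppose also that $g(x_*)=0<g'(x_*)$ for some $x_*\ne0$, and that $|g|<a$ between $0$ and $x_*$. Then, for sufficiently small $k$ and every $N$, the operator $u\mapsto x_1$ does not have fading memory.*

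The proof is given in Appendix C.

Consider the reservoir of [9, Section III-C]. Measure each position from its initial value $1/2$, and regard the applied force as the input. We obtain (1) with

$$g(x)=0.05\,\big(x+\tfrac12\big)\Bigg(1-\frac{1.3}{\sqrt{(x+\frac12)^2+1.2^2}}\Bigg), \tag{23}$$

and $\beta=0.15$, $\bar\beta=1$, $k=3$, $a=10$. Its output is that of case P.

Assumption 1 holds. Hence, Theorems 1 and 2 apply when this chain is lengthened with all its constants unchanged. Its error has order $1/N$ on each bounded interval, but is at least $c/\log N$ on $[0,\infty)$. The latter bound also covers the neural network readout used in [9]. These are asymptotic worst-case statements, so they do not conflict with the successful NARMA10 experiment at $N=40$.

For (23), the function $g(x)-0.05x$ is bounded, $x_*=-1$ is a second stable position, and $|g|<0.003$ on $[-1,0]$. Therefore, if only the coupling $k$ is reduced sufficiently, the chain lacks fading memory and both rates in (14) hold. We have not determined whether Assumption 2 holds at the original value $k=3$.

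## V. Conclusion

We have determined the order of the approximation error of a nonlinear chain reservoir. For bounded operating time, positions alone attain the optimal order $1/N$. For unbounded operating time and spatially decaying motion, the order is $1/\sqrt N$ with velocities and $1/\log N$ without them. The same orders hold for linear chains and for weakly coupled bistable chains without fading memory. For these reservoirs, the order is decided by the operating time and the measured variables.

The upper bounds assume exact measurements and do not limit the degree of the readout. The effect of noise remains open, as do the unbounded-time upper bounds for strongly coupled bistable chains.

## Appendix A: Proof of Proposition 2

The function $H^m_{nj}$ is admissible if $m$ is admissible, $m/\det\mathcal L$ is holomorphic on $\mathcal D$, and $z^{2j}(1-m)$ is bounded there. The first two conditions suffice for $mG_{n1}$. These conditions are immediate from the constructions below. Also, (i) gives $|\Phi|\le1$, so for large $N$ we need to check (iii) only for $|\xi-\Omega|\le\Omega/2$.

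*Case P.* Let $b=\pi/(4\beta)$ and $\zeta=\cos bz$. On $\mathcal D$, with $\xi=\operatorname{Im}z$,

$$\tfrac13e^{b|\xi|}\le\operatorname{Re}\zeta\le|\zeta|\le e^{b|\xi|}. \tag{24}$$

Let $h_i\in I$ be the eigenvalues of $J$, and put $\zeta_i=\cos(b\sqrt{h_i})\in(0,C]$. Because $\zeta$ is an entire function of $z^2$, the function $\zeta-\zeta_i$ is divisible by $z^2-h_i$. For $M\ge1$, define

$$B_M=\prod_{i=1}^N\frac{\zeta-\zeta_i}{\zeta+N^M}.$$

For $\operatorname{Re}\zeta>0$, each factor has modulus at most 1 and is within $2N^M/|\zeta|$ of 1. Thus,

$$|B_M|\le1,\qquad|1-B_M|\le\frac{2N^{M+1}}{|\zeta|},\qquad|B_M|\le(2N^{-M/2})^N\ \text{ if }|\zeta|\le N^{M/2}. \tag{25}$$

We first construct $\Psi$. Let $Z=(1+\zeta/N^4)^{-N}$. We have $|B_1|\ge1/2$ for $|\zeta|\ge4N^2$, and $|Z|\ge1/2$ otherwise.

We use Carleson's corona theorem with bounds [20, Chapter VIII]. It states that if $\phi_1,\phi_2$ are holomorphic and bounded by 1 on a disc or half-plane, and $|\phi_1|+|\phi_2|\ge1/2$, then $\gamma_1\phi_1+\gamma_2\phi_2=1$ for holomorphic $\gamma_1,\gamma_2$ bounded by an absolute constant. Apply it to $B_1$ and $Z$ on $\operatorname{Re}\zeta>0$. By symmetrization, $\gamma_1$ and $\gamma_2$ can be taken real on the real axis. Set $\Psi=\gamma_1B_1=1-\gamma_2Z$.

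By (24), there is $C_2$ such that $C_0(X+\ell^2)/|1+\zeta/N^4|\le C_2\ell^2$. Define $\alpha_n=(C_2\ell^2)^{-n}$. Then (11) gives

$$|(1-\Psi)S_{nN}|\le\frac{C\alpha_n}{\alpha_N(X+\ell^2)},\qquad|\Psi G_{nN}|\le\frac{C|B_1|}X\le\frac C{X+\ell^2}.$$

The last inequality uses (25) for $b|\xi|\le\ell/2$ and $X\ge c\ell^2$ otherwise. This proves (iv).

Next, fix $M$ so large that $C_0/X\le\alpha_1$ whenever $b|\xi|\ge M\ell/2$, and set $\Phi=B_M$. Property (i) is immediate for these $\xi$, and follows from the last bound in (25) for the others.

Set $\Phi_j=1-(1-\Phi)^j$, so that $|\Phi_j|\le2^j|\Phi|$. By (24) and (25), $C_0X|1-\Phi|\le C\ell^2$. Hence,

$$|1-\Phi_j|(C_0X)^{j-n}\le2^n(C\ell^2)^{j-n}\le C^j\alpha_n/\alpha_j .$$

Since $\alpha_j=\alpha_1^j$ and $\alpha_1\to0$, property (ii) follows.

Finally, take $\Omega=2(M+2)\ell/b$ and $\vartheta=0$. For $\xi\ge\Omega/2$, we have $|1-\Phi|\le6/N$, which proves (iii).

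*Case S.* Now let $\zeta=z+\beta$. The real monic polynomial $\det\mathcal L$ has degree $2N$, and its zeros are bounded independently of $N$. It is therefore a product of $N$ real monic quadratics in $\zeta$ with bounded coefficients. At $\zeta=i\xi$, each quadratic has modulus at most $Y=\xi^2+C_3$, for some $C_3\ge1$.

Let $\gamma$ exceed the moduli of all the zeros in $\zeta$, with $\gamma^2\ge2C_3$. Define

$$\Phi=\frac{\det\mathcal L}{(\zeta+\gamma)^{2N}},\qquad\theta=\frac{2C_0C_3}{\gamma^2},\qquad\alpha_n=\Big(\frac{\theta n}N\Big)^n.$$

We have $\alpha_i\alpha_j\le\alpha_{i+j}$, and $\alpha_n$ decreases if $\theta\le1/e$. Using $\binom Nn\ge(N/n)^n$, we obtain on the line

$$|\Phi|\le\Big(\frac Y{Y+\gamma^2/2}\Big)^N\le\Big(\frac{2nY}{N\gamma^2}\Big)^n\qquad(0\le n\le N).$$

This proves (i). The maximum principle gives $|\Phi|\le1$ on $\mathcal D$.

For $1\le j\le N$, put $\lambda=\gamma N/j$ and $\omega=\lambda/(\zeta+\lambda)$. On $|\omega|\le1/4$, we have $|\zeta|\ge3\lambda$. Thus $1/\Phi$ is holomorphic in $\omega$ there, and

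$$|1/\Phi|\le(1+\gamma/\lambda)^{2N}\le e^{2j}.$$

Let $T_j$ be the Taylor polynomial of $1/\Phi$ of degree $2j-1$ at $\omega=0$, and set $\Phi_j=\Phi T_j$. Cauchy's estimates give $|T_j|\le(4e)^{2j}$ for $|\omega|\le1$, and $|1/\Phi-T_j|\le2(4e|\omega|)^{2j}$ for $|\omega|\le1/8$. Hence, with an absolute constant $C_4$,

$$|\Phi_j|\le C_4^j|\Phi|,\qquad|1-\Phi_j|\le C_4^j|\omega|^{2j}\qquad\text{on }\mathcal D.$$

On the line, $|\omega|^2\le\min\{1,\lambda^2/X\}$. Moreover, $\alpha_j=(\theta\gamma/\lambda)^j\le\theta^j$ and $\lambda^{-2n}\le(\theta j/N)^n\le e^j\alpha_n$. Therefore,

$$\alpha_j^2|1-\Phi_j|(C_0X)^{j-n}\le(eC_0C_4\theta^2\gamma^2)^j\alpha_n .$$

Both $\theta$ and $\theta^2\gamma^2$ tend to zero as $\gamma\to\infty$. Thus (ii) holds for a sufficiently large constant $\gamma$.

Finally, let $\Omega=D\sqrt N$. For $|\xi-\Omega|\le\Omega/2$, expanding the logarithm of each factor gives $\Phi=\exp(iNb_N/\xi+O(N/\xi^2))$, where $b_N$ is real and bounded. With $\vartheta=Nb_N/\Omega$, we obtain $|\Phi-e^{i\vartheta}|\le CD^{-2}(1+|\xi-\Omega|)$. A large constant $D$ gives (iii). □

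## Appendix B: Proof of Proposition 3

Extend $y$ and $v$ as odd functions and $q_n$ as an even function. Write $\hat\phi(z)=\int_{\mathbb R}e^{-zs}\phi(s)\,ds$ and $M_n(b)=\|e^{b|s|}y_n\|$. Fix $b_-$ and $b_+$ with

$$\sqrt{\max\{\beta^2-\kappa,0\}}<b_-<b_+<\beta .$$

Because $y(0)=0$, identity (15) holds on $\mathbb R$. Transforming it and setting $h=z^2$, we obtain, for $m<N$ and $|\operatorname{Re}z|<\beta$,

$$F_m:=\hat v-\sum_{j=1}^mP_j\widehat{q_jy_j}=k(P_{m+1}\hat y_m-P_m\hat y_{m+1}). \tag{26}$$

Define $\mu$ by $\mu+\mu^{-1}=2+(z^2+\kappa-\beta^2)/k$ and $r(z)=|\mu|\ge1$. Then $r=1$ exactly when $z^2\in I$, and $\log r$ is uniformly continuous on $\mathbb C$. Since $P_n=(\mu^n+\mu^{1-n})/(\mu+1)$, we have $|P_n|\le2nr^{n-1}$ everywhere. On $b_-\le\operatorname{Re}z\le b_+$, we have $r\ge r_0>1$ and $|P_n|\asymp r^{n-1}$. Choose $\rho_0\le1$ so that $\log r$ changes by at most $\delta/4$ over a distance $\rho_0$.

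**Lemma 4.** *Let $R\ge e^\delta$, $A\ge1$, $\Lambda\le N$, $0<\rho\le\rho_0$, and $b_-+2\rho\le b\le b_+$. Put $R'=Re^{\delta/2}$ and $b'=b-2\rho$. If $M_n(b)\le AR^{-n}$ for $n\le\Lambda$, then*

$$M_n(b')\le\frac{CAR}\rho\,R'^{-n}\qquad(n\le\Lambda e^{-C\sqrt R/\rho}),$$

*where $C$ is independent of $R,A,\Lambda,\rho$, and $b$.*

*Proof of Lemma 4.* We may assume $\Lambda\ge2$. Let $L=\lfloor\Lambda\rfloor-1\ge\Lambda/3$ and

$$\mathcal K=\{z:|\operatorname{Re}z|\le b',\ r(z)\le R'\}.$$

We first show that $F_L$ is small on $\mathcal K$. For $|\operatorname{Re}z|\le b-\rho$ and $j\le L+1$, the Cauchy–Schwarz inequality and (6) give

$$|\hat y_j|\le A\rho^{-1/2}R^{-j},\qquad|\widehat{q_jy_j}|\le CA\rho^{-1/2}(Re^\delta)^{-j}.$$

On the $\rho$-neighborhood of $\mathcal K$, we have $r\le Re^{3\delta/4}$. The first expression in (26) therefore gives $|F_L|\le A_1:=CA\rho^{-1/2}$ there. Within distance $\rho$ of a point where $r=1$, we have $r\le e^{\delta/4}$. The second expression in (26) then gives $|F_L|\le A_1e^{-\delta L/2}$, after enlarging $C$.

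The set $\mathcal K$ is the preimage under $z\mapsto z^2$ of the intersection of a filled parabola and a filled ellipse. This intersection is convex, contains $I$, and has diameter at most $CR$. By lifting a segment, we can join any point of $\mathcal K$ to a point where $r=1$ by a path in $\mathcal K$ of length at most $C\sqrt R$.

Apply Hadamard's three-circles theorem along this path, with radii $\rho/4,\rho/2,\rho$ and steps of length $\rho/4$. Each step halves the exponent of smallness. Hence,

$$|F_L|\le A_1e^{-\eta L}\ \text{ on }\mathcal K,\qquad\eta=e^{-C\sqrt R/\rho}\le\delta. \tag{27}$$

Now work on the line $\operatorname{Re}z=b'$, with $L^2$ norms taken on that line. By Plancherel's theorem and oddness, $\|\hat y_n\|\asymp M_n(b')$. Also, the function

$$V=|\hat v|+\sum_{j=1}^LR'^j|\widehat{q_jy_j}|$$

satisfies $\|V\|\le CA$.

Let $m\le L$. Where $r>R'$, the definition of $F_m$ gives $r^{-m}|F_m|\le CR'^{-m}V$. Where $r\le R'$, we use $F_m=F_L+\sum_{m<j\le L}P_j\widehat{q_jy_j}$ to obtain $r^{-m}|F_m|\le|F_L|+CR'^{-m}V$. The latter part of the line has length at most $C\sqrt R$. Thus (27) gives

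$$\|r^{-m}F_m\|\le CAR'^{-m}+CR^{1/4}A_1e^{-\eta L}. \tag{28}$$

For $n\le L$, the second expression in (26) telescopes to

$$\frac{\hat y_n}{P_n}=\sum_{m=n}^L\frac{F_m}{kP_mP_{m+1}}+\frac{\hat y_{L+1}}{P_{L+1}}.$$

Consequently,

$$M_n(b')\le C\sum_{m=n}^Lr_0^{n-m}\|r^{-m}F_m\|+CAR^{-L}\le\frac{CAR}\rho\big(R'^{-n}+e^{-\eta L}\big).$$

For $n\le\eta L/\log R'$, the second term in parentheses is at most the first. Enlarging $C$ proves the lemma. □

We iterate Lemma 4, starting from $M_n(b_+)\le Ce^{-\delta n}$ for $n\le N$. Let $R_i=e^{\delta(1+i/2)}$ for $i\ge0$, and let $m$ be the first index with $R_m\ge R$. At step $i<m$, take $\rho_i=c(R_i/R_m)^{1/4}$. For small $c$, we have $\rho_i\le\rho_0$ and $2\sum\rho_i\le b_+-b_-$. Because $R_i$ is geometric,

$$\sum_{i<m}\frac{\sqrt{R_i}}{\rho_i}\le C\sqrt R,\qquad\sum_{i<m}\log\frac{CR_i}{\rho_i}\le C\sqrt R.$$

The first sum bounds the loss in the range of $n$, and the second bounds the growth of $A$. This proves (16). □

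## Appendix C: Proof of Proposition 4

In case (i), consider one oscillator $\ddot x+2\beta_n\dot x+g(x)=F$ starting from rest. Since $g-\kappa_\infty x$ is bounded, $\sup|x|\le C(1+\sup|F|)$. Since $g=\kappa x+O(x^2)$, a continuity argument gives $\sup|x|\le C\sup|F|$ when $\sup|F|$ is small. Together, these bounds give a constant $\Gamma$ such that $\sup|x|\le\Gamma\sup|F|$ for every $F$, on every interval $[0,t]$.

Apply this to each mass in (1). The quantity $Z=\max_ne^n\sup_{[0,t]}|x_n|$ satisfies $Z\le\Gamma(6kZ+ea)$. Hence, $Z\le2e\Gamma a$ if $k\le1/(12\Gamma)$. This proves Assumption 2 with $\delta=1$.

In case (ii), let $b=\min\{\beta,\bar\beta\}$ and

$$V=\sum_ne^{2\delta n}\Big[\tfrac12\dot x_n^2+bx_n\dot x_n+b\beta_nx_n^2+W(x_n)+\tfrac k2(x_{n+1}-x_n)^2\Big],$$

where the last term is omitted for $n=N$. Then $V\ge c\sum e^{2\delta n}(x_n^2+\dot x_n^2)$. For $0<\delta\le1$, differentiation and summation by parts give

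$$\dot V\le-\sum_ne^{2\delta n}\big[b\dot x_n^2+bx_ng(x_n)-C\delta(x_n^2+\dot x_n^2)\big]+e^{2\delta}u(\dot x_1+bx_1).$$

We have $0\le W(x)\le xg(x)$ and $xg(x)\ge cx^2$. Hence, $\dot V\le-cV+C$ for small $\delta$, which proves Assumption 2.

For the last assertion, choose a smooth monotone path $\phi$ from $0$ to $x_*$ that is constant near $t=0$ and for large $t$. If the path is slow enough, then $u=\ddot\phi+2\beta\dot\phi+g(\phi)$ belongs to $U$ and eventually vanishes. Under this input, an isolated oscillator follows $\phi$.

In the chain, the additional force on the first mass is $O(k)$, uniformly in $t$ and $N$, by the bound on $Z$. Continuous dependence on a bounded time interval and the exponential stability of $x_*$ imply that $x_1$ eventually stays within $|x_*|/2$ of $x_*$ if $k$ is small. The zero input gives $x_1=0$. These two inputs are eventually equal, so fading memory fails. □
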